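# Testing Riemannian Clarke stationarity of piecewise affine functions on the Stiefel manifold is ∃ℝ-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** Yang, Zhang and Song showed that, for a regular Lipschitz function, the Clarke subdifferential of its restriction to an embedded submanifold is the tangential projection of the Euclidean one. The Riemannian first-order condition is then the traditional KKT condition. We show that without regularity the two conditions differ in computational complexity. For a linear function plus an entrywise $\ell_1$ term with weights of both signs, the traditional condition on the Stiefel manifold is a linear program. Deciding the Riemannian condition, with both matrix dimensions part of the input, is complete for the existential theory of the reals. Hardness holds at the identity of the orthogonal group, with all coefficients in $\{0,\pm1\}$. For general piecewise affine functions given by circuits, deciding whether the projection formula is exact is $\exists\mathbb R$-hard. We also construct $\ell_1$ objectives as above for which the identity is nonstationary by an inverse polynomial margin, although local minimizers lie doubly exponentially close to it.

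**Keywords** Optimality condition · Stiefel manifold · Generalized gradient · Existential theory of the reals · Sign pattern

**Mathematics Subject Classification** 90C30 · 90C46 · 90C60 · 49J52 · 15B35

## 1 Introduction

Many nonsmooth models in data analysis take the form

$$\min_{X\in\mathscr M} f(X),\qquad \mathscr M=St(j,k):=\{X\in\mathbb R^{k\times j}\mid X^\top X=I_j\},\tag{1.1}$$

with $f$ Lipschitz on $\mathbb R^{k\times j}$. Write $\bar f=f|_{\mathscr M}$, and let $P_X$ be the orthogonal projection onto $T_X\mathscr M$. There are two natural first-order conditions for (1.1). The *Riemannian condition* uses the Clarke subdifferential on the manifold (see Hosseini and Pouryayevali (2011), Yang et al. (2014)):

$$0\in\partial\bar f(X).\tag{1.2}$$

The *traditional condition* is the KKT condition for the constraint $X^\top X=I_j$. After eliminating the multiplier it reads

$$0\in P_X\partial f(X).\tag{1.3}$$

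Theorem 5.1 of Yang, Zhang and Song (2014) states that $\partial\bar f(X)\subset P_X\partial f(X)$, with equality if $f$ is regular along $T_X\mathscr M$. This covers sums of convex and smooth functions, and it underlies algorithms such as that of Chen et al. (2020). Yang et al. chose their definition for its computational convenience, and they showed by an example that the inclusion can be strict. One may therefore ask whether some corrected formula makes (1.2) as easy to test as (1.3) for simple nonregular functions.

Among the simplest such functions are

$$f(X)=\langle C,X\rangle+\sum_{a,b}W_{ab}|X_{ab}|.\tag{1.4}$$

Here $\partial f(X)$ is a box, so (1.3) is a linear program. If all weights have the same sign, then $f$ or $-f$ is convex, and (1.2) is the same linear program.

The closest earlier work concerns Euclidean space. Tian and So (2025) proved that testing Clarke stationarity of piecewise affine functions is NP-hard, and Ye (2026) studied its parameterized complexity. That problem belongs to NP. On matrix manifolds, the hardness results of Lai et al. (2024) concern global optimization. To our knowledge, the complexity of testing (1.2) at a given point has not been determined.

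We prove that, when $j$ and $k$ are part of the input and the weights may have both signs, testing (1.2) for the functions (1.4) is $\exists\mathbb R$-complete. It is thus polynomially equivalent to deciding whether a system of polynomial equations has a real solution. Unless $\mathrm{NP}=\exists\mathbb R$, no multiplier rule with polynomial-size, efficiently checkable certificates is equivalent to (1.2). The hard instances consist only of signs, and all of their arithmetic is carried out by the curvature of $\mathscr M$.

The main step is to show that it is $\exists\mathbb R$-hard to decide whether the identity is a limit of orthogonal matrices with prescribed signs in some entries. Sufficient conditions for perturbations of this kind are given by Curtis and Shader (2020). The idea of encoding arithmetic in vector configurations goes back to von Staudt and Mnëv (1988). The idea of making a zero gradient appear on an open cell exactly for positive instances is used by Tian and So (2025).

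Section 2 collects notation and the cited results. Section 3 proves the upper bounds and relates (1.2) to sign patterns. Section 4 contains the main construction. Section 5 derives the lower bounds, and Section 6 concludes.

## 2 Preliminaries and Notation

Throughout, $1\le j\le k$ and $k\ge3$, and $O(k)=St(k,k)$. Matrices carry the Frobenius inner product, so that

$$P_XG=G-\tfrac12X(X^\top G+G^\top X).$$

The standard basis vectors are $e_r$, and $\mathbf 1$ is the all-ones vector.

A *circuit* is a finite sequence of gates. Each gate is an entry of $X$, a rational constant, a rational linear combination of earlier gates, or the maximum of two earlier gates. The last gate defines a continuous piecewise affine function. ReLU networks and the functions (1.4), with rational coefficients, are examples. An instance of our decision problems consists of a circuit and a rational point $X\in St(j,k)$.

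The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of systems of polynomial equations and inequalities with integer coefficients. One has $\mathrm{NP}\subset\exists\mathbb R\subset\mathrm{PSPACE}$ (see Canny (1988)). We use four known results.

**(R1)** (Clarke (1983), Theorem 2.5.1.) The Clarke subdifferential of a locally Lipschitz function is the convex hull of the limits of its gradients, and any null set may be avoided in taking these limits. By Proposition 3.1 of Yang et al. (2014), the same holds on a Riemannian manifold.

**(R2)** (Abrahamsen et al. (2022).) It is $\exists\mathbb R$-complete to decide whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=1$ have a solution with all variables in $[\frac12,2]$.

**(R3)** (Erickson et al. (2020).) A problem belongs to $\exists\mathbb R$ if and only if its positive instances have certificates, consisting of integers and real numbers, that can be verified in polynomial time on a real RAM.

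**(R4)** (Basu et al. (2006), Theorem 14.16.) Let $\Psi(y,\rho)$, with $y\in\mathbb R^m$ and $\rho\in\mathbb R$, be a system of equations and inequalities of degree at most two with integer coefficients of bit size at most $L$. Then $\{\rho\mid\exists y\ \Psi(y,\rho)\}$ is described by sign conditions on univariate integer polynomials with coefficients of bit size $L2^{O(m)}$.

We need a variant of (R2).

**Definition 2.1** A *normal system* consists of variables $x_1,\dots,x_n\in[0,1]$ and equations of the forms

$$x_i=1,\qquad x_i=x_l,\qquad x_i+x_l=x_t,\qquad x_ix_l=x_t.\tag{2.1}$$

The variables within an equation must be distinct, and two equations may share at most one variable.

Any system of equations (2.1) can be made normal with a linear increase in size. Replace each occurrence of a variable by a new variable, and add an equation identifying the new variable with the old one.

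**Lemma 2.1** *Solvability of normal systems is $\exists\mathbb R$-hard.*

*Proof* In (R2), substitute $x=\xi/2$. The equations $c_1=1$, $c_2+c_2=c_1$ and $c_2c_2=c_4$ define the constants $1,\frac12,\frac14$. The three forms become $x=c_2$, $x+x'=x''$ and $xx'=c_4$. The bound $x\ge\frac14$ is expressed by $c_4+y=x$ with a new variable $y$. Now normalize. ∎

## 3 The Clarke generalized gradient of piecewise affine functions

### 3.1 A formula and upper bounds

**Lemma 3.1** *Let $f$ be Lipschitz on $\mathbb R^{k\times j}$. Let $\{\mathscr C_\sigma\}$ be finitely many open sets that cover the complement of finitely many hyperplanes, and suppose that $f$ is affine on $\mathscr C_\sigma$ with gradient $G_\sigma$. Then, for $X\in\mathscr M$,*

$$
\begin{aligned}
P_X\partial f(X)&=\operatorname{conv}\{P_XG_\sigma\mid X\in\operatorname{cl}\mathscr C_\sigma\},\\
\partial\bar f(X)&=\operatorname{conv}\{P_XG_\sigma\mid X\in\operatorname{cl}(\mathscr C_\sigma\cap\mathscr M)\}.
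\end{aligned}\tag{3.1}
$$

*Moreover, the sets $\mathscr C_\sigma$ cover $\mathscr M$ up to a null set.*

*Proof* At $Y\in\mathscr C_\sigma\cap\mathscr M$ we have $\operatorname{grad}\bar f(Y)=P_YG_\sigma$. By (R1), it suffices to show that a hyperplane meets $\mathscr M$ in a null set. By analyticity, it suffices to show that it contains no connected component of $\mathscr M$.

Suppose that $\langle A,\cdot\rangle$ is constant on the component of $Y$, and put $B=AY^\top$. Then $\langle B,e^{t\Omega}\rangle$ is constant in $t$ for every skew-symmetric $\Omega$, so $\langle B,\Omega\rangle=\langle B,\Omega^2\rangle=0$. Hence $B$ is symmetric and any two of its eigenvalues sum to zero. Since $k\ge3$, we get $B=0$ and $A=BY=0$. ∎

**Theorem 3.1** *For functions given by circuits,*

(i) *testing* (1.3) *is in* NP*, and it is in* P *for the functions* (1.4)*;*

(ii) *testing* (1.2) *is in $\exists\mathbb R$.*

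*Proof* Let $\sigma$ select one argument of each maximum gate. This turns every gate into an affine function, computable in polynomial time. Let $G_\sigma$ be the gradient of the last gate. At the $i$th maximum gate, let $\ell_{\sigma,i}$ be the selected argument minus the other one. The sets

$$\mathscr C_\sigma=\{Y\mid \ell_{\sigma,i}(Y)>0\text{ whenever }\ell_{\sigma,i}\not\equiv0\}$$

satisfy the hypotheses of Lemma 3.1. By Carathéodory's theorem, at most $kj+1$ selections are needed to write $0$ as a convex combination in (3.1).

(i) The condition $X\in\operatorname{cl}\mathscr C_\sigma$ and the existence of the convex combination can both be checked by linear programming. The selections are therefore a certificate. For (1.4), $\partial f(X)$ is an explicit box, and (1.3) is itself a linear program.

(ii) If $\mathscr C_\sigma\cap\mathscr M\neq\emptyset$, then

$$\{\rho\mid \exists Y\in\mathscr C_\sigma\cap\mathscr M,\ \|Y-X\|^2<\rho\}=(\rho_\sigma,\infty)$$

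for some $\rho_\sigma\ge0$. This endpoint is a root of one of the nonzero polynomials in (R4). By Cauchy's root bound, either $\rho_\sigma=0$ or $\rho_\sigma\ge2^{-2^q}$, where $q$ is a fixed polynomial in the input length.

Thus $X\in\operatorname{cl}(\mathscr C_\sigma\cap\mathscr M)$ if and only if some $Y_\sigma\in\mathscr C_\sigma\cap\mathscr M$ satisfies $\|Y_\sigma-X\|^2<2^{-2^q}$. A real RAM computes this threshold by $q$ squarings. The selections, the convex weights and the points $Y_\sigma$ form a certificate, and (R3) applies. ∎

Replacing a limit by a doubly exponentially small number is a standard device; see Bürgisser and Cucker (2009).

### 3.2 From sign patterns to objective functions

A *pattern* is a nonzero symmetric matrix $\Sigma\in\{0,\pm1\}^{k\times k}$ with zero diagonal. Define

$$\mathscr O(\Sigma)=\{X\in O(k)\mid \Sigma_{ab}X_{ab}>0\text{ whenever }\Sigma_{ab}\ne0\}.$$

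A zero in $\Sigma$ imposes no condition. Let $\Gamma=\{(a,b)\mid a<b,\ \Sigma_{ab}\ne0\}$ and $T_{ab}=e_be_a^\top-e_ae_b^\top$, and put

$$f_\Sigma(X)=\sum_{(a,b)\in\Gamma}\Big[\Sigma_{ab}\big(|X_{ab}|-|X_{ba}|\big)-(X_{ab}-X_{ba})\Big].\tag{3.2}$$

This function has the form (1.4), with coefficients in $\{0,\pm1\}$. It vanishes on the relatively open set $\mathscr O(\Sigma)$.

**Lemma 3.2** *We always have $0\in P_I\partial f_\Sigma(I)$. If $I\in\operatorname{cl}\mathscr O(\Sigma)$, then $0\in\partial\bar f_\Sigma(I)$. Otherwise $\operatorname{dist}(0,\partial\bar f_\Sigma(I))\ge2/k$.*

*Proof* Apply Lemma 3.1 to the cells on which the entries occurring in (3.2) have fixed strict signs. If an entry has the sign prescribed by $\Sigma$, the corresponding partial derivative is $0$. If not, it is $-2$ above the diagonal and $2$ below. Hence

$$P_IG_\sigma=\sum_{(a,b)\in\Gamma}m_{ab}T_{ab},\tag{3.3}$$

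where $m_{ab}\in\{0,1,2\}$ counts the wrong signs among $X_{ab}$ and $X_{ba}$. The cell with no wrong sign gives the first two assertions.

If $I\notin\operatorname{cl}\mathscr O(\Sigma)$, that cell does not contribute to $\partial\bar f_\Sigma(I)$. Every element of this set then has the form (3.3) with real coefficients whose sum is at least $1$. The $T_{ab}$ are mutually orthogonal and have norm $\sqrt2$, so the element has norm at least $\sqrt{2/|\Gamma|}\ge2/k$. ∎

## 4 Sign patterns of orthogonal matrices near the identity

### 4.1 Polynomial equations as signs of inner products

Let $\tau$ be a symmetric $s\times s$ matrix with zero diagonal and off-diagonal entries $\pm1$. A *weak realization* of $\tau$ in $\mathbb R^d$ is a family of unit vectors $u_1,\dots,u_s$ with $\tau_{ab}\langle u_a,u_b\rangle\ge0$ for all $a,b$. We allow equality because these vectors will arise as limits. The construction must therefore rule out degenerate realizations as well.

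The following fact is classical (see Rankin (1955)).

**Lemma 4.1** *If $2d$ unit vectors in $\mathbb R^d$ have pairwise nonpositive inner products, then they consist of an orthonormal basis and its negative.*

*Proof* Take any family of nonzero vectors with pairwise nonpositive inner products, and fix a member $u$. The projections of the other members onto $u^\perp$ again have pairwise nonpositive inner products. At most one projection vanishes, and it comes from a negative multiple of $u$. By induction, the family has at most $2d$ members, and in the case of equality it contains a negative multiple of each member. The assertion follows. ∎

Put $h=(2^{-1},2^{-2},\dots,2^{-d})^\top$.

**Proposition 4.1** *From a normal system with $n$ variables and $n'$ equations one can compute, in polynomial time, a matrix $\tau$ of order $s=O(n+n')$ such that the following hold with $d=2n+2$.*

(i) *If $\tau$ has a weak realization in $\mathbb R^d$, then the system is solvable.*

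(ii) *If some $x\in[0,1]^n$ satisfies every equation up to an error $\eta\ge0$, then there are $v_1,\dots,v_s\in\mathbb R^d$ with*

$$\|v_a\|\le3,\qquad\langle h,v_a\rangle\ge2^{-d},\qquad\tau_{ab}\langle v_a,v_b\rangle\ge-\eta.\tag{4.1}$$

*Proof* We build a list of vectors depending on $x\in[0,1]^n$ and read off $\tau$ from their inner products.

*The vectors.* To the variable $x_i$ we assign the *block* spanned by $e_i'=e_{2i+1}$ and $e_i''=e_{2i+2}$, and the orthogonal pair

$$p_i=x_ie_i'+e_i'',\qquad q_i=e_i'-x_ie_i''.$$

To each equation $\gamma$ we assign the vectors in the following table.

| Equation $\gamma$ | $m_\gamma$ | Auxiliary vectors | Test vector $\theta_\gamma$ |
|---|---|---|---|
| $x_i=1$ | $p_i$ | none | $e_i'-e_i''$ |
| $x_i=x_l$ | $p_i+p_l$ | $e_i''-e_l''$ | $e_i'-e_l'$ |
| $x_i+x_l=x_t$ | $p_i+p_l+p_t$ | $e_i''-e_l''$, $\ e_i''-e_t''$ | $e_i'+e_l'-e_t'$ |
| $x_ix_l=x_t$ | $p_i+x_ip_l+p_t$ | $e_i'-e_l''$, $\ e_i''-e_t''$ | $e_l'-e_t'$ |

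For every $x$, the vector $m_\gamma$ is orthogonal to its auxiliary vectors, and $\langle m_\gamma,\theta_\gamma\rangle$ is the residual of $\gamma$.

The list has the following members. Repeated vectors count as different members.

- **(V0)** For $1\le r\le d$, the vectors $e_r$ and $-e_r$, and a second copy $g_r$ of $-e_r$.
- **(V1)** All vectors in $\{0,\pm1\}^d$ with two or three nonzero entries, at most one of which lies outside the first two positions.
- **(V2)** The vectors $\pm(e_1+\rho)$, where $\rho$ is an auxiliary vector, a test vector, or one of the vectors $e_i'-e_i''$, $1\le i\le n$.
- **(V3)** The vectors $\pm p_i$ and $\pm q_i$.
- **(V4)** The vectors $m_\gamma$.

The list has $O(n+n')$ members. We call the pairs $\{m_\gamma,e_1+\theta_\gamma\}$ and $\{m_\gamma,-(e_1+\theta_\gamma)\}$ *test pairs*.

*The signs.* For any pair other than a test pair, the inner product does not change sign on $[0,1]^n$. Indeed:

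- Members of (V0)–(V2) are constant.
- The inner product of a member of (V3) or (V4) with a member of (V0), (V1), (V3) or (V4) is, up to sign, a polynomial with nonnegative coefficients.
- If $\rho=e_i'-e_i''$, the inner product of $e_1+\rho$ with a member of (V3) or (V4) is zero or a signed monomial times $1\pm x_i$.
- Any other $\rho$ belongs to an equation $\gamma$ and has at most one nonzero entry per block. It shares at most one block with a member of (V3). By normality, it also shares at most one block with $m_{\gamma'}$ for $\gamma'\ne\gamma$. These inner products are therefore zero or signed monomials. The inner product with $m_\gamma$ is zero unless $\rho$ is the test vector.

Give a pair the sign $\tau=-1$ if its inner product is nonpositive on $[0,1]^n$, and $\tau=1$ otherwise, with two exceptions:

- Every test pair receives $-1$.
- An orthogonal pair consisting of a member $-e_r$ and another member of (V0) receives $+1$.

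The case list above shows that $\tau$ is computable in polynomial time.

*Proof of* (i). Take a weak realization, and let $[v]$ denote the unit vector assigned to the member $v$.

*Step 1: the coordinate frame.* By Lemma 4.1, the $2d$ vectors $[e_r],[g_r]$ consist of an orthonormal basis and its negative. The vector $[-e_r]$ has nonpositive inner product with $[e_r]$ and nonnegative inner product with the other $2d-1$ of them. Hence $[-e_r]=-[e_r]$.

For $r\ne r'$ we have $\langle[e_r],[e_{r'}]\rangle\le0$ and $\langle[-e_r],[-e_{r'}]\rangle\ge0$. The $[e_r]$ are thus orthonormal, and after an orthogonal transformation $[\pm e_r]=\pm e_r$.

Now let $v$ be a member outside (V0). If $v_r\ge0$ on $[0,1]^n$, then $[v]_r\ge0$, and likewise for $\le$. In particular, $[v]_r=0$ if $v_r\equiv0$.

*Step 2: orthogonality.* Consider a quadruple $\{\pm e_r\pm e_{r'}\}$ in (V1), or $\{\pm p_i,\pm q_i\}$ in (V3). By Step 1, its four assigned vectors lie in the four closed quadrants of a coordinate plane. The consecutive angles are at least $\pi/2$ and sum to $2\pi$, so all equal $\pi/2$. In particular, $[-v]=-[v]$ for these members.

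We will use the following observation for members outside (V0). If $[-v]=-[v]$ and $\langle v,v'\rangle\equiv0$, then $[v']\perp[v]$, because the pairs $\{v',v\}$ and $\{v',-v\}$ both have sign $-1$.

*Step 3: the constant vectors.* Fix $r\ge3$, and number the coordinate planes $(\mu,\nu)=(r,1),(1,2),(2,r)$ by $c=1,2,3$. By Step 2,

$$[e_\mu+e_\nu]=\alpha_ce_\mu+\beta_ce_\nu,\qquad[e_\mu-e_\nu]=\beta_ce_\mu-\alpha_ce_\nu,$$

where $\alpha_c,\beta_c\ge0$ and $\alpha_c^2+\beta_c^2=1$.

Let $v=e_1\pm e_2\pm e_r$, and let $y_1,y_2,y_r$ be the absolute values of the entries of $[v]$. The observation in Step 2 gives $\beta_cy_\mu=\alpha_cy_\nu$ if $v_\mu=v_\nu$, and $\alpha_cy_\mu=\beta_cy_\nu$ otherwise. These three equations have a nonzero solution, so their determinant vanishes. The four choices of $v$ yield

$$
\begin{aligned}
\alpha_1\alpha_2\alpha_3&=\beta_1\beta_2\beta_3,&\qquad\alpha_1\beta_2\beta_3&=\beta_1\alpha_2\alpha_3,\\
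\alpha_1\beta_2\alpha_3&=\beta_1\alpha_2\beta_3,&\alpha_1\alpha_2\beta_3&=\beta_1\beta_2\alpha_3.
\end{aligned}
$$

Squaring and adding gives $\alpha_1^2=\beta_1^2$. Therefore $[e_1\pm e_r]=(e_1\pm e_r)/\sqrt2$.

A member $v=\pm(e_1+\rho)$ of (V2) is orthogonal to $e_1-\rho_re_r$ for each $r$ in the support of $\rho$. Hence $[v]_r=\rho_r[v]_1$ for these $r$. Together with Step 1, this gives $[v]=v/\|v\|$.

*Step 4: the equations.* The vector $[p_i]$ is nonnegative and supported on block $i$. Its inner product with $e_1+e_i'-e_i''$ is nonpositive. Hence it is a positive multiple of $x_ie_i'+e_i''$ for a unique $x_i\in[0,1]$. This defines a point $x$, and by Step 2 the vector $[q_i]$ is a positive multiple of $q_i(x)$.

The vector $[m_\gamma]$ is supported on the blocks of $\gamma$ and is orthogonal to each $[q_i]$. It is thus a linear combination of the corresponding vectors $p_i(x)$. Its first entry is zero, so by Steps 2 and 3 it is orthogonal to the auxiliary vectors of $\gamma$. In each row of the table, this forces $[m_\gamma]=\lambda m_\gamma(x)$, and $\lambda\ne0$ because $[m_\gamma]$ is a unit vector. The two test pairs now give $\langle m_\gamma(x),\theta_\gamma\rangle=0$. So $x$ solves the system.

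*Proof of* (ii). Evaluate the list at $x$. The first and third inequalities in (4.1) hold by construction.

For each member $v$, the number $\langle h,v\rangle$ has modulus at least $2^{-d}$ and a sign independent of $x$. For a constant member, it is a nonzero integer multiple of $2^{-d}$. The vectors $p_i$ and $m_\gamma$ are nonnegative and have an entry equal to $1$. Finally, $\langle h,q_i\rangle\ge2^{-2i-2}$.

Whenever this sign is negative, replace $v$ by $-v$ and negate the corresponding row and column of $\tau$. This does not affect the existence of a weak realization, and it gives (4.1). ∎

*Remark 4.1* The thirteen lines in Step 3 form the configuration of Yu and Oh (2012). Its rigidity is known in quantum information theory; see Xu et al. (2024).

### 4.2 From inner products to orthogonal matrices

Given $\tau$ of order $s\ge2$ and $d\ge2$, let $k=3s+d$ and $J=\mathbf 1\mathbf 1^\top$. With block sizes $s,s,s,d$, define the pattern

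$$\Sigma=\begin{pmatrix}-\tau&J&I+\tau&0\\ J&0&0&0\\ I+\tau&0&0&0\\ 0&0&0&0\end{pmatrix}.\tag{4.2}$$

Tangent vectors at $I$ are skew-symmetric, so the signs in a symmetric pattern can only be produced by terms of higher order. The two middle blocks serve to turn weak inequalities into strict ones. Their contribution disappears in the limit $X\to I$.

**Proposition 4.2** *There is an absolute constant $c$ with the following properties.*

(i) *If $I\in\operatorname{cl}\mathscr O(\Sigma)$, then $\tau$ has a weak realization in $\mathbb R^d$.*

(ii) *If $0<\varepsilon\le2^{-d}s^{-c}$ and* (4.1) *holds with $\eta\le\varepsilon^9$, then some $X\in\mathscr O(\Sigma)$ satisfies $\|X-I\|\le s^c\varepsilon$.*

*Proof* (i) Let $X=I+E\in\mathscr O(\Sigma)$, and let $E_a$ be the $a$th column of $E$. Orthogonality of $X$ gives

$$E_{ab}+E_{ba}=-\langle E_a,E_b\rangle.\tag{4.3}$$

Let $a\le s$, so that $E_a\ne0$. For every $b\le3s$, the entries $E_{ab}$ and $E_{ba}$ have the same sign. Hence $|E_{ba}|\le\|E_a\|\|E_b\|$.

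It follows that the first $3s$ entries of $E_a/\|E_a\|$ tend to zero as $X\to I$. Along a subsequence, $E_a/\|E_a\|\to(0,u_a)$ for all $a\le s$, with unit vectors $u_a\in\mathbb R^d$. For distinct $a,b\le s$, (4.2) and (4.3) give $\tau_{ab}\langle E_a,E_b\rangle>0$. Thus $\tau_{ab}\langle u_a,u_b\rangle\ge0$.

(ii) In this part, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $s$, and $c$ is chosen large enough to dominate them.

Let $B=sI+\tau$. Its entries have modulus at least $1$ and the same signs as those of $I+\tau$. For $a\ne b$,

$$\tau_{ab}(B^2)_{ab}\ge2s-(s-2)>s.$$

On $\mathbb R^s\times\mathbb R^s\times\mathbb R^d$, define the skew-symmetric maps

$$K_1(y,z,v)=\big(-\langle h,v\rangle\mathbf 1,\ 0,\ \langle\mathbf 1,y\rangle h\big),\qquad K_2(y,z,v)=(Bz,\,-By,\,0).$$

Put $R=e^{\varepsilon K_1}e^{\varepsilon K_2}$, and let $U$ be the matrix with columns

$$w_a=(\varepsilon^2e_a+\varepsilon^7\mathbf 1,\ \varepsilon^4Be_a,\ v_a),\qquad1\le a\le s.\tag{4.4}$$

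For $a\ne b$ we have

$$\langle w_a,w_b\rangle=\langle v_a,v_b\rangle+\varepsilon^8(B^2)_{ab}+2\varepsilon^9+s\varepsilon^{14},$$

and therefore

$$\tau_{ab}\langle w_a,w_b\rangle\ge s\varepsilon^8-3\varepsilon^9-s\varepsilon^{14}>0.\tag{4.5}$$

Next, $e^{\varepsilon K_2}w_a=\big(O(\varepsilon^2),\,-\varepsilon^3Be_a+O(\varepsilon^4),\,v_a\big)$, and $e^{\varepsilon K_1}$ leaves the middle component unchanged. So the first two components of $Rw_a$ are

$$-\varepsilon\langle h,v_a\rangle\mathbf 1+O(\varepsilon^2)\qquad\text{and}\qquad-\varepsilon^3Be_a+O(\varepsilon^4).$$

Since $\langle h,v_a\rangle\ge2^{-d}$, the leading terms determine all signs. Thus the first $2s$ entries of both $w_a$ and $-Rw_a$ have the strict signs $(\mathbf 1,(I+\tau)e_a)$.

Now fix $\varepsilon$ and let $\delta\downarrow0$. The matrix

$$
X_\delta=\exp\begin{pmatrix}0&-\delta U^\top\\ \delta U&0\end{pmatrix}\begin{pmatrix}I&0\\0&R^\top\end{pmatrix}
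=\begin{pmatrix}I-\frac{\delta^2}{2}U^\top U+o(\delta^2)&-\delta(RU)^\top+o(\delta)\\ \delta U+o(\delta)&R^\top+o(1)\end{pmatrix}
$$

is orthogonal. By (4.5) and the signs just found, $X_\delta\in\mathscr O(\Sigma)$ for small $\delta>0$. Finally, $\|X_\delta-I\|\to\|R-I\|=O(\varepsilon)$. ∎

**Corollary 4.1** *Let $\Sigma$ be obtained from a normal system by Proposition 4.1 and* (4.2)*. Then the system is solvable if and only if $I\in\operatorname{cl}\mathscr O(\Sigma)$.*

*Proof* If the system is solvable, apply part (ii) of both propositions with $\eta=0$ and let $\varepsilon\downarrow0$. The converse follows from part (i) of both propositions. ∎

## 5 Lower bounds for the optimality condition

**Theorem 5.1** *With $j$ and $k$ part of the input, testing the Riemannian condition* (1.2) *is $\exists\mathbb R$-complete, both for functions given by circuits and for the functions* (1.4)*. It remains $\exists\mathbb R$-hard when all of the following hold:*

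(i) *$\mathscr M=O(k)$ and $X=I$;*

(ii) *$f$ has the form* (1.4)*, and all entries of $C$ and $W$ lie in $\{0,\pm1\}$;*

(iii) *the traditional condition* (1.3) *is satisfied;*

(iv) *$\operatorname{dist}(0,\partial\bar f(I))$ is either $0$ or at least $2/k$.*

*Proof* Membership is Theorem 3.1(ii). For hardness, map a normal system to $f_\Sigma$ and combine Lemma 2.1, Corollary 4.1 and Lemma 3.2. ∎

*Remark 5.1* Hardness for the class (1.4) persists for tall matrices. Let $q\ge1$ be an integer of at most polynomial size. Let $X_0\in St(k,k+q^2-1)$ be obtained from $I_k$ by replacing row $s+1$ with $q^2$ copies of it, each divided by $q$. Repeat that row of $\Sigma$, and the corresponding terms of (3.2), for every copy.

If $X\in\mathscr O(\Sigma)$, then $X_0X$ has the new signs. Conversely, let $X_0+E$ be a point of the manifold with these signs. Then $F=X_0^\top E$ satisfies $F+F^\top=-E^\top E$. For $a\le s$, the entries of $E_a$ in the copied rows are positive and sum to $qF_{s+1,a}$, so the proof of Proposition 4.2(i) applies.

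Finally, each wrong sign contributes at least $2/q$ to the derivative of the new objective along the tangent vector $X_0\sum_\Gamma T_{ab}$, and each correct sign contributes zero. By Lemma 3.1, condition (1.2) holds at $X_0$ exactly when the system is solvable.

We turn to the projection formula itself. Regularity is only a sufficient condition for equality. The next theorem shows that every necessary and sufficient condition is hard to check.

**Theorem 5.2** *For functions $f$ given by circuits on $\mathbb R^{k\times k}$, with $\mathscr M=O(k)$, it is $\exists\mathbb R$-hard to decide whether $\partial\bar f(I)=P_I\partial f(I)$.*

*Proof* Take $\Sigma$ as in Corollary 4.1. Put $N=|\Gamma|\ge2$ and $Z=T_{k-1,k}$, and note that the last two rows and columns of $\Sigma$ vanish. Define

$$\psi(X)=\max_{(a,b)\in\Gamma,\ \mu\in\{1,2N\}}\mu\langle T_{ab},X\rangle,\qquad f(X)=\max\big\{f_\Sigma(X),\ \psi(X)+\min\{\langle Z,X\rangle,0\}\big\},$$

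and

$$K=\operatorname{conv}\{\mu T_{ab}+\nu Z\mid(a,b)\in\Gamma,\ \mu\in\{1,2N\},\ \nu\in\{0,1\}\}.$$

The set $K$ contains every nonzero matrix (3.3), and $0\notin K$. Off finitely many hyperplanes, $P_I\nabla f$ therefore lies in $K\cup\{0\}$, and it can vanish only at matrices with the signs prescribed by $\Sigma$. Also, $f$ vanishes near $I+t(\Sigma-Z)$ for every $t>0$. Hence

$$0\in P_I\partial f(I)\subset\operatorname{conv}(K\cup\{0\}).\tag{5.1}$$

We claim that $K\subset\partial\bar f(I)$. For skew-symmetric $A$, the numbers $t_{ab}=\langle T_{ab},A\rangle$, $(a,b)\in\Gamma$, and $\langle Z,A\rangle$ can be chosen freely, and $f_\Sigma(I+A)=\sum_\Gamma t_{ab}$. Take $\langle Z,A\rangle=\pm1$, and make one of two choices.

- One $t_{ab}$ equals $1$ and the others equal $0$. Then $\psi=2N$ and $f_\Sigma=1$.
- One $t_{ab}$ equals $-1$ and the others equal $-2$. Then $\psi=-1$ and $f_\Sigma\le-3$.

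In each case, the second argument in the definition of $f$ is strictly larger than the first and has a unique active linear piece. By homogeneity, the same piece is active near $e^{\delta A}=I+\delta A+o(\delta)$ for small $\delta>0$. These choices produce all the generators of $K$, which proves the claim.

By the claim and (5.1), equality holds if and only if $0\in\partial\bar f(I)$. If $I\notin\operatorname{cl}\mathscr O(\Sigma)$, Lemma 3.1 gives $\partial\bar f(I)\subset K$, so equality fails.

Otherwise, take $X\in\mathscr O(\Sigma)$ with $\|X-I\|=t^2$ arbitrarily small, and put $Y=Xe^{-tZ}$. Only the last two columns change, so $Y\in\mathscr O(\Sigma)$ and $\psi(Y)=\psi(X)=O(t^2)$. On the other hand, $\langle Z,Y\rangle=-2t+O(t^2)$. Thus $f$ vanishes near $Y$, and $0\in\partial\bar f(I)$. Lemma 2.1 and Corollary 4.1 complete the proof. ∎

The construction also gives a lower bound that does not depend on any complexity assumption.

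**Theorem 5.3** *There is $\kappa>0$ such that, for infinitely many $k$, some function* (1.4) *with coefficients in $\{0,\pm1\}$ has the following two properties on $O(k)$:*

(i) *$\operatorname{dist}(0,\partial\bar f(I))\ge2/k$;*

(ii) *$\bar f$ is constant near some point $X$ with $\|X-I\|\le2^{-2^{\kappa k}}$.*

*Proof* Normalize the system

$$x_0=1,\qquad x_1+x_1=x_0,\qquad x_ix_i=x_{i+1}\quad(1\le i\le t),\qquad x_{t+1}+x_{t+1}=x_{t+1},$$

and take the corresponding function $f_\Sigma$. Then $t\le k=O(t)$.

All equations but the last force $x_{t+1}=2^{-2^t}$. The system is therefore unsolvable, and (i) follows from Corollary 4.1 and Lemma 3.2.

The same values satisfy the system up to the error $\eta=2^{-2^t}$. For large $t$, Propositions 4.1(ii) and 4.2(ii) apply with $\varepsilon=\eta^{1/9}$. They give $X\in\mathscr O(\Sigma)$ with

$$\|X-I\|\le s^c2^{-2^t/9}\le2^{-2^{t-4}}.$$

Since $f_\Sigma$ vanishes on $\mathscr O(\Sigma)$, (ii) follows. ∎

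Consequently, a test that collects all gradients within a given radius of $I$ finds a zero gradient on these instances, unless the radius is doubly exponentially small in $k$.

Finally, Yang et al. (2014) contrast their approach with the Fréchet-type constructions of Ledyaev and Zhu (2007). The associated *limiting subdifferential* $\partial_L\bar f(X)$ consists of the limits of vectors $\operatorname{grad}\phi_i(Y_i)$, where $Y_i\to X$, each $\phi_i$ is $C^1$, and $\bar f-\phi_i$ has a local minimum at $Y_i$. For this notion, hardness appears already for concave functions, for which (1.2) is a linear program.

**Corollary 5.1** *On $O(k)$, testing $0\in\partial_L\bar f(I)$ is $\exists\mathbb R$-hard for the functions* (1.4) *with $W\le0$.*

*Proof* With $\Sigma$ as in Corollary 4.1, let

$$f(X)=-\sum_{(a,b)\in\Gamma}\Big[\big(|X_{ab}|-\Sigma_{ab}X_{ab}\big)+2\big(|X_{ba}|-\Sigma_{ab}X_{ba}\big)\Big].$$

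This function is the minimum of the linear functions $f_\sigma$ with which it agrees on the sign cells $\mathscr C_\sigma$.

Suppose that $\bar f-\phi$ has a local minimum at $Y$. By Lemma 3.1, $Y\in\operatorname{cl}(\mathscr C_\sigma\cap\mathscr M)$ for some $\sigma$. Then $\bar f_\sigma-\phi$ also has a local minimum at $Y$, so $\operatorname{grad}\phi(Y)=P_YG_\sigma$. It follows that

$$\partial_L\bar f(I)=\{P_IG_\sigma\mid I\in\operatorname{cl}(\mathscr C_\sigma\cap\mathscr M)\}.$$

For $(a,b)\in\Gamma$, the $(a,b)$ entry of $G_\sigma$ is $0$ or $2\Sigma_{ab}$, and the $(b,a)$ entry is $0$ or $4\Sigma_{ab}$. The value $0$ corresponds to the prescribed sign. So $P_IG_\sigma=0$ exactly when all signs are as prescribed. Apply Lemma 2.1 and Corollary 4.1. ∎

## 6 Conclusion

For regular objectives, the Riemannian and the traditional first-order conditions agree. For entrywise $\ell_1$ terms with weights of both signs on the Stiefel manifold, the traditional condition is still a linear program, while testing the Riemannian one is $\exists\mathbb R$-complete. Any exact extension of the projection formula to this class inherits this hardness.

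Our reductions need the number of columns to grow, and we have not determined the complexity for a fixed number of columns. The results concern tests at a prescribed point. They give no lower bound for finding an approximately stationary point.
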